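# Optimal rates and limit laws for Wasserstein multivariate auto-regressive models without noise regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the auto-regressive model of Jiang and Bigot for $N$ time series of probability measures on an interval. Their least squares estimator is known to be consistent, without a rate, when $N$ is fixed, the noise is Lipschitz in mean square, and the coefficient matrix $A$ has small operator norm. We remove these three restrictions. For any continuous non-degenerate noise, a stationary solution exists exactly when the spectral radius of $A$ is below one. Under this condition we prove a finite-sample bound for the same estimator from $T$ observations. The bound gives the rate $T^{-1/2}$ for fixed $N$, allows $\log N=o(T)$, and is minimax optimal in $(N,T)$ when each series may have its own noise law. We also derive the limit law, which in general carries a first-order contribution from the estimated Fréchet means. Finally, a two-step estimator attains the optimal entrywise rate $\sqrt{\log N/T}$ and recovers the dependency graph without sparsity or incoherence assumptions.

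## 1 Introduction

A distributional time series records one probability measure at each date, for example the age distribution of a country in each year. The Wasserstein geometry provides two ways to build auto-regressive (AR) models for such data. One can fit a linear model in a tangent space (Zhang et al., 2022; Chen et al., 2023), or one can compose random transport maps.

For a single series, Zhu and Müller (2023) introduced the second approach and obtained convergence rates under the moment contraction condition of Wu and Shao (2004). Ghodrati and Panaretos (2024) added a functional parameter and proved root-$T$ rates under moment contraction and smoothness of the maps. Dai et al. (2025) proved asymptotic normality in the model of Zhu and Müller under an $L^1$ contraction condition. They treat the transport maps as observed, and leave open the case of estimated maps.

Jiang and Bigot (2022) extended the approach to $N$ interacting series. Each series is centered at its Fréchet mean, and a nonnegative matrix $A$ describes the dependence between the centered series. Their Theorem 5.1 states that a constrained least squares estimator converges in probability to $A$. It requires fixed $N$, a stationary start, and
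$$
\mathbb E|\epsilon(x)-\epsilon(y)|^2\le L^2|x-y|^2,\qquad \|A\|_2<1/L, \tag{1.1}
$$
where $\epsilon$ is the noise map. They remark that a rate would call for still more regular noise. To our knowledge, no rate or limit law is available for this model. The difficulty is that the data are centered by composition with an estimated function, and composition is unstable for rough maps.

### 1.1 Main contributions

We replace (1.1) by the condition $\rho(A)<1$ on the spectral radius, and prove the following.

1. This condition is necessary and sufficient for stationarity (Theorem 3.1).
2. The estimator of Jiang and Bigot satisfies a finite-sample bound for all $N$ and $T$, from any initial state (Theorem 4.3).
3. For fixed $N$, its limit law is a projected Gaussian law, with an explicit term due to the centering (Theorem 4.4).
4. A two-step estimator has entrywise error of order $\sqrt{\log N/T}$ and recovers the dependency graph (Theorem 4.5).
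5. The rates in items 2 and 4 are minimax optimal (Theorem 4.6).

Monotonicity takes the place of smoothness throughout. In particular, it gives an exact formula for the average centering error (Lemma 4.1).

### 1.2 Organization of the paper

Section 2 fixes the notation. Section 3 presents the model and its stationarity, and Section 4 contains the results on estimation. The proofs are in Appendices A to F.

## 2 Background on the Wasserstein space

We identify a measure on $[0,1]$ with its quantile function. The Wasserstein distance is then the $L^2[0,1]$ distance, and the Fréchet mean of a random measure is the pointwise expectation (Panaretos and Zemel, 2020).

Let $\mathcal C$ be the set of continuous nondecreasing maps from $[0,1]$ to itself that fix $0$ and $1$. These are the quantile functions of the measures with support $[0,1]$, which is the class of observations considered by Jiang and Bigot. Each $f\in\mathcal C$ is also the cumulative distribution function (cdf) of an atomless probability measure $df$.

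We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $\|\cdot\|_1$ for the $L^1$ norm. Vector norms are denoted by $|\cdot|_q$, and $\|M\|_{\max}=\max_{i,j}|M_{ij}|$. The letters $C,c$ denote positive absolute constants that may change from line to line.

We use the norm $\|\xi\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{\xi^2/s^2}\le2\}$. By the Azuma–Hoeffding inequality, a sum of $n$ martingale differences bounded by $1$ has $\psi_2$ norm at most $C\sqrt n$.

## 3 Wasserstein multivariate AR models

### 3.1 Model representation in quantile functions

The observed quantile functions are $Q_{i,t}=X_{i,t}\circ Q_{i,\oplus}$, for $1\le i\le N$. Here $Q_{i,\oplus}\in\mathcal C$ is unknown and represents the stationary Fréchet mean of series $i$. The centered series $X_{i,t}\in\mathcal C$ satisfy
$$
X_{i,t}=\epsilon_{i,t}\circ m_{i,t},\qquad m_{i,t}=id+\sum_{j=1}^NA_{ij}(X_{j,t-1}-id). \tag{3.1}
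$$

**Assumption 1.** Every row $A_{i:}$ belongs to $B_+^1=\{a\in[0,1]^N:\sum_ja_j\le1\}$.

**Assumption 2.** The $\epsilon_{i,t}$ are independent random elements of $\mathcal C$ whose laws depend only on $i$. They satisfy $\mathbb E\epsilon_{i,t}(x)=x$, and $v_i(x)=\operatorname{Var}\epsilon_{i,t}(x)$ is not identically zero.

Assumption 1 gives $m_{i,t}\in\mathcal C$ and $\rho(A)\le1$. We consider solutions for which the noise at time $t$ is independent of the past $\mathcal F_{t-1}$. Put $Y_{i,t}=X_{i,t}-id$ and $\eta_{i,t}=X_{i,t}-m_{i,t}$. Then
$$
Y_t=AY_{t-1}+\eta_t . \tag{3.2}
$$
The functions $Y_{i,t}$ and $\eta_{i,t}$ are bounded by $1$. Given $\mathcal F_{t-1}$, the $\eta_{i,t}$ are centered and independent across $i$. Moreover,
$$
\mathbb E\|\eta_{i,t}\|^2=\mathbb E\int_0^1v_i(m_{i,t}(p))\,dp>0, \tag{3.3}
$$
because $v_i$ is continuous and $m_{i,t}$ is continuous and onto.

### 3.2 Existence, uniqueness and stationarity

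**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $\rho(A)<1$, then almost surely (3.1) has exactly one solution $(X_t)_{t\in\mathbb Z}$ in $\mathcal C^N$. It is a function of the present and past noise, it is strictly stationary and ergodic, and $\mathbb EX_{i,t}=id$. Two solutions started at time $0$ and driven by the same noise satisfy*
$$
\mathbb E|X_{i,t}(p)-X'_{i,t}(p)|\le(A^t\mathbf 1)_i,\qquad t\ge0,\ p\in[0,1]. \tag{3.4}
$$

*(ii) If $\rho(A)=1$, there is no second order stationary solution in $\mathcal C^N$.*

We therefore work under the following condition.

**Assumption 3.** $\rho(A)<1$.

The hypotheses of Jiang and Bigot imply ours. Under (1.1), the expected sum of squared increments of $\epsilon$ on a grid of mesh $1/n$ is at most $L^2/n$, so $\epsilon$ has no jumps. Jensen's inequality gives $L\ge1$, hence $\rho(A)<1$. The converse fails even for smooth noise. For example, if $A_{i1}=1/2$ for all $i$ and the other entries vanish, then $\rho(A)=1/2$ but $\|A\|_2=\sqrt N/2$.

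For the stationary solution, let $\Gamma(k)_{jl}=\mathbb E\langle Y_{j,k},Y_{l,0}\rangle$, and let $D$ be the diagonal matrix with entries $D_j=\mathbb E\|\eta_{j,0}\|^2$. Equation (3.2) gives
$$
\Gamma(k)=A^k\Gamma(0),\qquad \Gamma(0)=A\Gamma(0)A^\top+D\succeq D. \tag{3.5}
$$
With $R=(I-A)^{-1}=\sum_{n\ge0}A^n$, our bounds depend on the model through
$$
h=\max_i(R\mathbf 1)_i\in[1,\infty),\qquad \kappa=\min_jD_j\in(0,1).
$$
These constants need not deteriorate with $N$. If all row sums are at most $r<1$, then $h\le(1-r)^{-1}$, and (3.3) gives
$$
D_i\ge\int_0^1\min\{v_i(x):(1-r)p\le x\le(1-r)p+r\}\,dp .
$$
For a common noise law whose variance is positive on $(0,1)$, this is a positive bound that does not depend on $N$.

## 4 Estimation of the regression coefficients

Assumptions 1 to 3 hold from now on. We observe $Q_{i,t}$ for $0\le t\le T$, where $T\ge2$. Unless stated otherwise, the initial state $X_0\in\mathcal C^N$ is arbitrary. The quantities $\Gamma(k)$, $D$ and $\kappa$ always refer to the stationary solution.

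Let $\bar F_i$ be the cdf of the empirical Fréchet mean, whose quantile function is $T^{-1}\sum_{t=1}^TQ_{i,t}$. Put $\widehat X_{i,t}=Q_{i,t}\circ\bar F_i$ and $\widehat Y_{i,t}=\widehat X_{i,t}-id$, and define
$$
\widehat\Gamma(0)_{jl}=\frac1T\sum_{t=0}^{T-1}\langle\widehat Y_{j,t},\widehat Y_{l,t}\rangle,\qquad
\widehat\Gamma(k)_{jl}=\frac1T\sum_{t=k}^{T}\langle\widehat Y_{j,t},\widehat Y_{l,t-k}\rangle\quad(k=1,2).
$$
The estimator of Jiang and Bigot is
$$
\widehat A_{i:}\in\operatorname*{arg\,min}_{a\in B_+^1}\ \tfrac12\,a\widehat\Gamma(0)a^\top-\widehat\Gamma(1)_{i:}\,a^\top . \tag{4.1}
$$
Any measurable choice of minimizer is allowed, here and below.

### 4.1 The effect of centering

Write $\bar X_i=T^{-1}\sum_{t=1}^TX_{i,t}$ and $\bar Y_i=\bar X_i-id$.

**Lemma 4.1.** *For every $p\in[0,1]$,*
$$
\frac1T\sum_{t=1}^T|\widehat X_{i,t}(p)-X_{i,t}(p)|=|\bar Y_i(p)|. \tag{4.2}
$$
*Moreover, for $1\le t\le T$, the function $\widehat X_{i,t}$ is the cdf of the image of $dX_{i,t}$ under $\bar X_i$.*

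Thus the average centering error equals the error of a sample mean, however rough the maps are. This leads to a dimension-free bound on the empirical covariances.

**Proposition 4.2.** *For $k\in\{0,1,2\}$ and all $j,l$,*
$$
\|\widehat\Gamma(k)_{jl}-\Gamma(k)_{jl}\|_{\psi_2}\le Ch/\sqrt T .
$$

### 4.2 Rate of convergence

Define
$$
\varphi(N,T)=\begin{cases}N/T,&N\le\sqrt T,\\[1mm] \min\Big\{1,\sqrt{T^{-1}\log(eN/\sqrt T)}\Big\},&N>\sqrt T.\end{cases}
$$

**Theorem 4.3.** *For all $N$, $T$, $i$ and $x\ge0$, with probability at least $1-4e^{-x}$,*
$$
|\widehat A_{i:}-A_{i:}|_2^2\le C(1+x)\,\frac{h^2}{\kappa^2}\,\varphi(N,T).
$$
*In particular, $\mathbb E|\widehat A_{i:}-A_{i:}|_2^2\le C(h/\kappa)^2\varphi(N,T)$.*

For a fixed model, this gives $\widehat A-A=O_P(T^{-1/2})$. Taking $x=2\log T$ also gives almost sure convergence. If $h/\kappa$ stays bounded, each row is estimated consistently as soon as $\log N=o(T)$.

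The function $\varphi$ is the rate of convex aggregation (Tsybakov, 2003), which least squares attains for independent, directly observed data (Lecué, 2013). Here it survives both the serial dependence and the $N$ unknown mean functions.

### 4.3 Limit law

For the stationary solution, the measure $\mathbb E\,dX_{l,0}$ is Lebesgue measure. There are therefore functions $b_{lj}$, with $|b_{lj}|\le1$, such that
$$
\langle g,b_{lj}\rangle=\mathbb E\int g\,Y_{j,0}\,dX_{l,0}
$$
for all bounded Borel functions $g$. Define
$$
\zeta_{ij,t}=\langle\eta_{i,t},Y_{j,t-1}\rangle+\sum_{l=1}^NA_{il}\big\langle(R\eta_t)_l-(R\eta_t)_i,\ b_{lj}\big\rangle . \tag{4.3}
$$
Let $\mathcal K_i$ be the tangent cone of $B_+^1$ at $A_{i:}$. It consists of the vectors $u$ such that $u_j\ge0$ whenever $A_{ij}=0$, and $\sum_ju_j\le0$ if $\sum_jA_{ij}=1$.

**Theorem 4.4.** *Fix the model and start it from its stationary law. Let $Z$ be a centered Gaussian matrix with the same covariance as $(\zeta_{ij,1})_{i,j}$. Then, jointly in $i$, as $T\to\infty$,*
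$$
\sqrt T(\widehat A_{i:}-A_{i:})\ \Rightarrow\ \operatorname*{arg\,min}_{u\in\mathcal K_i}\ \tfrac12\,u\Gamma(0)u^\top-Z_{i:}u^\top .
$$
*If $A_{i:}$ is interior to $B_+^1$, the limit is the Gaussian vector $Z_{i:}\Gamma(0)^{-1}$.*

The sum in (4.3) is the cost of estimating the Fréchet means. It vanishes when $A$ is diagonal, and in particular when $N=1$, but not in general. For example, let $N=2$ and let $A_{21}=a\in(0,1)$ be the only nonzero entry. Then $b_{11}=v_1'/2$ and
$$
\zeta_{21,t}=\langle\eta_{2,t},Y_{1,t-1}-ab_{11}\rangle+a(1-a)\langle\eta_{1,t},b_{11}\rangle .
$$
The last term has positive variance unless $\int v_1\,d\epsilon_{1,t}$ is almost surely constant. It persists when the noise of the second series tends to zero, whereas the term $\langle\eta_{2,t},Y_{1,t-1}\rangle$ obtained with known means disappears.

### 4.4 Learning the dependency graph

The zeros of $\widehat A$ do not identify the graph $\{(i,j):A_{ij}>0\}$. To see this, take $A=0$ and a common noise law. Theorem 4.4 gives $\sqrt T\widehat A_{ij}\Rightarrow\max(Z_{ij},0)/D_j$, where
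$$
\operatorname{Var}Z_{ij}=\iint\operatorname{Cov}(\epsilon(x),\epsilon(y))^2\,dx\,dy>0 .
$$
Each absent edge is therefore selected with asymptotic probability at least $1/2$.

We use instead the identities
$$
\Gamma(1)-\Gamma(2)A^\top=AD,\qquad \Gamma(0)-\Gamma(1)A^\top=D, \tag{4.4}
$$
which follow from (3.5). First compute a pilot estimator by linear programming,
$$
\widehat B_{i:}\in\operatorname*{arg\,min}_{a\in B_+^1}\ |\widehat\Gamma(1)_{i:}-a\widehat\Gamma(0)|_\infty .
$$
Then set
$$
\check A_{ij}=\frac{[\widehat\Gamma(1)-\widehat\Gamma(2)\widehat B^\top]_{ij}}{[\widehat\Gamma(0)-\widehat\Gamma(1)\widehat B^\top]_{jj}},
$$
truncated to $[0,1]$, with $\check A_{ij}=0$ if the denominator vanishes. Neither step has a tuning parameter.

The pilot is a variant of the Yule–Walker linear program of Han et al. (2015). The second step uses fitted innovations as instruments. Related ideas appear in debiased regression (Zhang and Zhang, 2014) and in lag-augmented local projections (Montiel Olea and Plagborg-Møller, 2021).

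**Theorem 4.5.** *For all $N$, $T$ and $x\ge0$, with probability at least $1-e^{-x}$,*
$$
\|\check A-A\|_{\max}\le\lambda:=C\,\frac h\kappa\sqrt{\frac{x+\log(2N)}T}.
$$
*On this event, the matrix with entries $A^\lambda_{ij}=\check A_{ij}\mathbf 1\{\check A_{ij}>2\lambda\}$ has no false edge and contains every edge with $A_{ij}>3\lambda$. Furthermore, if row $i$ of $A$ has $s_i$ nonzero entries, then $|A^\lambda_{i:}-A_{i:}|_2^2\le9\min\{s_i\lambda^2,\lambda\}$.*

### 4.5 Lower bounds

Let $\mathcal M_N$ be the class of stationary models that satisfy Assumptions 1 to 3 with $h\le2$ and $\kappa\ge1/12$.

**Theorem 4.6.** *Let $N\ge2$, and let $A^*$ be any estimator. The following bounds hold even if the Fréchet means and the noise laws are known.*

*(a) $\sup_{\mathcal M_N}\mathbb E|A^*_{1:}-A_{1:}|_2^2\ge c\,\varphi(N,T)$.*

*(b) Let $\beta=\min\{1/2,\sqrt{\log N/(16T)}\}$. Then $\sup_{\mathcal M_N}\mathbb P(\|A^*-A\|_{\max}\ge\beta/2)\ge1/20$. Also, every estimator of the graph errs with probability at least $1/20$ in some model of $\mathcal M_N$ whose nonzero coefficients all equal $\beta$.*

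*(c) Some model of $\mathcal M_N$ with a noise law common to all series satisfies $\mathbb P(|A^*_{12}-A_{12}|\ge1/(16\sqrt T))\ge1/4$.*

Thus Theorems 4.3 and 4.5 have the optimal dependence on $(N,T)$ over $\mathcal M_N$. Parts (a) and (b) use two different noise laws. For a common law, as in Jiang and Bigot, part (c) shows that $T^{-1/2}$ is optimal for fixed $N$. We do not determine the optimal dependence on $N$ in that subclass.

## 5 Conclusion

The condition $\rho(A)<1$ characterizes stationarity of the Wasserstein multivariate AR model. It also suffices for root-$T$ estimation and a limit law, with no smoothness of the noise or of the mean distributions. In high dimension, least squares is rate optimal for the rows of $A$, and a second step gives optimal entrywise estimation and graph recovery. We have assumed that the distributions are fully observed, and we have not optimized the dependence on $h$ and $\kappa$.

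## Appendix A. Proof of Theorem 3.1

**Part (i).** We use monotone coupling from the past (Propp and Wilson, 1996). For $p\in[0,1]$ and $z\in[0,1]^N$, set
$$
\Phi_t^p(z)_i=\epsilon_{i,t}\Big(\big(1-\textstyle\sum_jA_{ij}\big)p+\sum_jA_{ij}z_j\Big).
$$
This map is continuous and nondecreasing in $(p,z)$, and
$$
\mathbb E\Phi_t^p(z)=p\mathbf 1+A(z-p\mathbf 1). \tag{A.1}
$$
Let $X_t^{-,n}(p)$ and $X_t^{+,n}(p)$ be the values of $\Phi_t^p\circ\dots\circ\Phi_{t-n+1}^p$ at $\mathbf 0$ and $\mathbf 1$. Iterating (A.1) gives
$$
\mathbb E[X_t^{+,n}(p)-X_t^{-,n}(p)]=A^n\mathbf 1 .
$$
Every solution defined from time $t-n$ onward lies between these two functions. This proves (3.4).

As $n\to\infty$, the first function increases to a limit $X_t^-$ and the second decreases to a limit $X_t^+\ge X_t^-$. Both limits satisfy the recursion at every $p$, and both are nondecreasing in $p$. The limit $X_t^-$ is lower semicontinuous, hence left-continuous. Similarly, $X_t^+$ is right-continuous.

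Since $A^n\to0$, the two limits agree almost surely at all rational points of $[0,1]$. For $p\in(0,1)$, the difference $X_{i,t}^+(p)-X_{i,t}^-(p)$ is therefore the jump of $X^+_{i,t}$ at $p$. Consequently,
$$
J_{i,t}=\sum_p\big(X_{i,t}^+(p)-X_{i,t}^-(p)\big)\le1 .
$$
Given the noise up to time $t-1$, the set where $X_{t-1}^+\ne X_{t-1}^-$ is a fixed countable set. Outside this set, $X_t^+=X_t^-$. Applying (A.1) at each of its points gives $\mathbb EJ_t=A\,\mathbb EJ_{t-1}$. The sequence $J_t$ is stationary and $I-A$ is invertible, so $J_t=0$ almost surely.

Thus $X_t:=X_t^-=X_t^+$ is continuous. It fixes $0$ and $1$, because $\Phi_t^0(\mathbf 0)=\mathbf 0$ and $\Phi_t^1(\mathbf 1)=\mathbf 1$. Any solution on $\mathbb Z$ lies between $X^-$ and $X^+$, which proves uniqueness. The process $X_t$ is a fixed measurable function of the shifted i.i.d. noise sequence, so it is stationary and ergodic. Finally, (A.1) gives $\mathbb EX_t(p)=p\mathbf 1$.

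**Part (ii).** By the Perron–Frobenius theorem, there is a real row vector $\pi\ne0$ with $\pi A=\pi$. By (3.2) and (3.3),
$$
\mathbb E\|\pi Y_t\|^2-\mathbb E\|\pi Y_{t-1}\|^2=\sum_i\pi_i^2\,\mathbb E\|\eta_{i,t}\|^2>0 .
$$
This excludes second order stationarity. ∎

## Appendix B. Proofs of Lemma 4.1 and Proposition 4.2

**Proof of Lemma 4.1.** The empirical mean has quantile function $\bar X_i\circ Q_{i,\oplus}\in\mathcal C$. Put $g_i=Q_{i,\oplus}\circ\bar F_i$. Then
$$
\bar X_i\circ g_i=id,\qquad \widehat X_{i,t}=X_{i,t}\circ g_i .
$$
For fixed $p$, each difference $X_{i,t}(g_i(p))-X_{i,t}(p)$ is either zero or has the sign of $g_i(p)-p$. The average of their absolute values is therefore $|\bar X_i(g_i(p))-\bar X_i(p)|=|\bar Y_i(p)|$.

The cdf at $p$ of the image measure is $X_{i,t}(x_p)$, where $x_p=\max\{x:\bar X_i(x)\le p\}$. We have $\bar X_i(x_p)=p=\bar X_i(g_i(p))$. For $1\le t\le T$, monotonicity forces $X_{i,t}$ to be constant on every level set of $\bar X_i$. Hence $X_{i,t}(x_p)=\widehat X_{i,t}(p)$. ∎

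**Proof of Proposition 4.2.** Define $\widetilde\Gamma(k)$ like $\widehat\Gamma(k)$, with $Y$ in place of $\widehat Y$.

*Step 1: centering.* All the functions involved are bounded by $1$. By (4.2), with the terms at time $0$ bounded separately,
$$
|\widehat\Gamma(k)_{jl}-\widetilde\Gamma(k)_{jl}|\le\|\bar Y_j\|_1+\|\bar Y_l\|_1+2/T .
$$
Summing (3.2) over $t$ gives
$$
\bar Y=\frac1T\,R\Big(\sum_{t=1}^T\eta_t+A(Y_0-Y_T)\Big). \tag{B.1}
$$
The matrix $R$ is nonnegative, with row sums at most $h$. Hence $\|\bar Y_j(p)\|_{\psi_2}\le Ch/\sqrt T$ for every $p$. By Minkowski's integral inequality, the same bound holds for the $\psi_2$ norm of $\|\bar Y_j\|_1$.

*Step 2: lag zero.* We use the Poisson equation, as in Glynn and Ormoneit (2002). Let $\mathsf P$ be the transition operator of $(X_t)$, and let $f(z)=\langle z_j-id,z_l-id\rangle$ for $z\in\mathcal C^N$. Then
$$
|f(z)-f(z')|\le\|z_j-z_j'\|_1+\|z_l-z_l'\|_1 .
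$$
Comparing with the stationary solution through (3.4), we obtain
$$
|\mathsf P^nf(z)-\Gamma(0)_{jl}|\le(A^n\mathbf 1)_j+(A^n\mathbf 1)_l .
$$
The function $g=\sum_{n\ge0}(\mathsf P^nf-\Gamma(0)_{jl})$ is thus bounded by $2h$, and $g-\mathsf Pg=f-\Gamma(0)_{jl}$. It follows that
$$
T\big(\widetilde\Gamma(0)_{jl}-\Gamma(0)_{jl}\big)=g(X_0)-g(X_T)+\sum_{t=1}^T\big(g(X_t)-\mathsf Pg(X_{t-1})\big).
$$
The right side has $\psi_2$ norm at most $Ch\sqrt T$.

*Step 3: lags one and two.* For $k=1,2$, equation (3.2) gives
$$
\widetilde\Gamma(k)_{jl}=[A\widetilde\Gamma(k-1)]_{jl}+\frac1T\sum_{t=k}^T\langle\eta_{j,t},Y_{l,t-k}\rangle+r_k,\qquad r_1=0,\quad|r_2|\le1/T. \tag{B.2}
$$
The summands are martingale differences bounded by $1$. Since $\Gamma(k)=A\Gamma(k-1)$ and the rows of $A$ lie in $B_+^1$, the bound of Step 2 extends to both lags. Adding the bound of Step 1 completes the proof. ∎

## Appendix C. Proof of Theorem 4.3

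Put $S=\widehat\Gamma(1)-A\widehat\Gamma(0)$ and $\Delta=\widehat\Gamma(0)-\Gamma(0)$. By Proposition 4.2 and (3.5), all entries of $S$ and $\Delta$ have $\psi_2$ norm at most $\sigma=Ch/\sqrt T$, where we may take $C\ge1$. Therefore
$$
\Lambda=\max\Big\{\log\frac1N\sum_je^{S_{ij}^2/\sigma^2},\ \log\frac1{N^2}\sum_{j,l}e^{\Delta_{jl}^2/\sigma^2}\Big\}
$$
satisfies $\Lambda\ge0$ and $\mathbb Ee^\Lambda\le4$.

Let $u=\widehat A_{i:}-A_{i:}$, which we may assume is nonzero. Write $a=|u|_1\le2$ and $b=|u|_2\le\sqrt2$. The optimality condition in (4.1) gives $u\widehat\Gamma(0)u^\top\le S_{i:}u^\top$. By (3.5),
$$
\kappa b^2\le|S_{i:}u^\top|+|u\Delta u^\top|. \tag{C.1}
$$

For any probability vector $q\in\mathbb R^n$ and any $\xi\in\mathbb R^n$, the Gibbs variational inequality and Jensen's inequality give
$$
\sum_jq_j\xi_j^2\le\log\frac1n\sum_je^{\xi_j^2}+\sum_jq_j\log(nq_j)\le\log\frac1n\sum_je^{\xi_j^2}+\log(n|q|_2^2).
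$$
This inequality is deterministic, so we may apply it with $q_j=|u_j|/a$, and also with $q\otimes q$. Set $\ell=\log(Nb^2/a^2)\ge0$. The Cauchy–Schwarz inequality then yields
$$
|S_{i:}u^\top|\le a\sigma\sqrt{\Lambda+\ell},\qquad |u\Delta u^\top|\le a^2\sigma\sqrt{\Lambda+2\ell}.
$$
Write $\gamma=4\sigma/\kappa=c_0/\sqrt T$, so that $1\le c_0\le Ch/\kappa$. Since $a\le2$, inequality (C.1) implies
$$
b^4\le\gamma^2a^2\big(\Lambda+\log(Nb^2/a^2)\big). \tag{C.2}
$$

If $N\le\sqrt T$, use $a^2\le Nb^2$ and $\log y\le y$ in (C.2). This gives $b^2\le\gamma^2N(\Lambda+1)$.

If $N>\sqrt T$, then $N\gamma>1$, and we use
$$
\log(Nb^2/a^2)\le\log(N\gamma)+b^2/(\gamma a^2).
$$
Now (C.2) gives $b^4\le4\gamma^2(\Lambda+\log(N\gamma))+\gamma b^2$. Hence
$$
b^2\le\gamma+2\gamma\sqrt{\Lambda+\log c_0+\log(N/\sqrt T)} .
$$

Together with $b^2\le2$, the two cases give $b^2\le Cc_0^2(1+\Lambda)\varphi(N,T)$. Finally, $\mathbb P(\Lambda>x)\le4e^{-x}$. ∎

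## Appendix D. Proof of Theorem 4.4

Put $G_j=\sqrt T\,\bar Y_j$. For $k\in\{0,1\}$ and a deterministic bounded Borel function $g$, define the linear functionals
$$
\mathcal L^{k}_{jl}(g)=\mathbb E\int g\,Y_{l,0}\,dX_{j,k},\qquad
\mathcal N^{k}_{jl}(g)=\mathbb E\int g\,Y_{j,k}\,dX_{l,0}.
$$
Both are bounded in absolute value by $\|g\|_1$. When they are evaluated at a random function, that function is held fixed in the expectation.

**Lemma D.1.** *For $k\in\{0,1\}$,*
$$
\sqrt T\big(\widehat\Gamma(k)-\widetilde\Gamma(k)\big)_{jl}=-\mathcal L^{k}_{jl}(G_j)-\mathcal N^{k}_{jl}(G_l)+o_P(1).
$$

The proof writes the covariances in the form of rank statistics. In that setting, estimated margins are known to produce first-order terms; see Genest and Segers (2010).

**Proof.** *Step 1: a kernel representation.* Let
$$
K(x,y)=\int_0^1(\mathbf 1\{x\le p\}-p)(\mathbf 1\{y\le p\}-p)\,dp=\frac13-\max(x,y)+\frac{x^2+y^2}2 .
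$$
This kernel is $1$-Lipschitz in each variable on $[0,1]^2$. For $f,g\in\mathcal C$, Fubini's theorem gives $\langle f-id,g-id\rangle=\iint K\,df\,dg$. Define
$$
\nu_T=\frac1T\sum_{t=k+1}^TdX_{j,t}\otimes dX_{l,t-k},\qquad \nu=\mathbb E[dX_{j,k}\otimes dX_{l,0}].
$$
By the second part of Lemma 4.1,
$$
\big(\widehat\Gamma(k)-\widetilde\Gamma(k)\big)_{jl}=\int\big[K(\bar X_j(x),\bar X_l(y))-K(x,y)\big]\,d\nu_T+O(1/T). \tag{D.1}
$$
The marginals of $\nu_T$ are dominated by $d\bar X_j$ and $d\bar X_l$. By the ergodic theorem, $\nu_T\to\nu$ weakly almost surely. The measure $\nu$ gives no mass to the diagonal, since it is a mixture of products of atomless measures.

*Step 2: piecewise linear approximation.* For $x<y$, the increment $X_{j,t}(y)-X_{j,t}(x)$ lies in $[0,1]$ and has mean $y-x$. Its second moment is thus at most $y-x$. The increments of $Y_{j,t}$ and $\eta_{j,t}$ are obtained from it by subtracting its mean and its conditional mean, respectively, so they satisfy the same bound. By (B.1) and the orthogonality of martingale differences,
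$$
\mathbb E|G_j(y)-G_j(x)|^2\le9h^2(y-x).
$$
Let $G_j^M$ be the linear interpolation of $G_j$ on the grid of mesh $1/M$. Then
$$
\mathbb E\|G_j-G_j^M\|_1\le3h/\sqrt M\quad\text{for all }T. \tag{D.2}
$$
Since $G_j(0)=0$, the values of $G_j$ on the grid are $O_P(1)$.

Let $\bar X_j^M=id+G_j^M/\sqrt T\in\mathcal C$ be the corresponding interpolation of $\bar X_j$. The function $w=\bar X_j-\bar X_j^M$ is continuous, has bounded variation, and vanishes at both endpoints. Hence $\int|w|\,dw=[w|w|/2]_0^1=0$. For fixed $M$, it follows that
$$
\int|G_j-G_j^M|\,d\bar X_j=\int|G_j-G_j^M|\,d\bar X_j^M\le(1+o_P(1))\|G_j-G_j^M\|_1 .
$$
Replacing $\bar X_j,\bar X_l$ by $\bar X_j^M,\bar X_l^M$ in (D.1) therefore changes $\sqrt T$ times the integral by at most
$$
(1+o_P(1))\big(\|G_j-G_j^M\|_1+\|G_l-G_l^M\|_1\big). \tag{D.3}
$$

*Step 3: expansion for fixed $M$.* Put $K_1(x,y)=x-\mathbf 1\{y<x\}$ and $K_2(x,y)=y-\mathbf 1\{x\le y\}$. If $|a|+|b|\le\delta$, then
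$$
|K(x+a,y+b)-K(x,y)-aK_1(x,y)-bK_2(x,y)|\le\delta^2+\delta\,\mathbf 1\{|x-y|\le\delta\}.
$$
Apply this with $a=G_j^M(x)/\sqrt T$ and $b=G_l^M(y)/\sqrt T$, and with a uniform bound $\delta=O_P(T^{-1/2})$. Since $\nu$ does not charge the diagonal, the portmanteau theorem gives $\nu_T\{|x-y|\le\delta\}=o_P(1)$. The integrated remainder is thus $o_P(T^{-1/2})$.

The functions $G_j^M$ and $G_l^M$ are combinations of finitely many fixed hat functions, with $O_P(1)$ coefficients. The functions $K_1$ and $K_2$ are bounded and $\nu$-almost everywhere continuous. We may therefore replace $\nu_T$ by $\nu$ in the linear terms, with an error $o_P(1)$ after multiplication by $\sqrt T$. Now
$$
\int K_1(x,y)\,dX_{l,0}(y)=-Y_{l,0}(x),\qquad \int K_2(x,y)\,dX_{j,k}(x)=-Y_{j,k}(y).
$$
The rescaled linear terms thus equal $-\mathcal L^k_{jl}(G_j^M)-\mathcal N^k_{jl}(G_l^M)+o_P(1)$.

Replacing $G^M$ by $G$ in this expression costs at most $\|G_j-G_j^M\|_1+\|G_l-G_l^M\|_1$. Let $T\to\infty$ and then $M\to\infty$, using (D.2) and (D.3). ∎

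**Proof of the theorem.** By definition, $\mathcal L^0_{lj}(g)=\langle g,b_{lj}\rangle$ and $\mathcal N^0_{lj}(g)=\langle g,b_{jl}\rangle$. Given $\mathcal F_0$, the mean of $dX_{i,1}$ is $dm_{i,1}$ and the mean of $Y_{i,1}$ is $\sum_lA_{il}Y_{l,0}$. Since $\mathbb EY_{j,0}=0$, we obtain
$$
\mathcal L^1_{ij}(g)=\sum_lA_{il}\langle g,b_{lj}\rangle,\qquad \mathcal N^1_{ij}(g)=\sum_lA_{il}\langle g,b_{jl}\rangle .
$$
Insert Lemma D.1 in $S=\widehat\Gamma(1)-A\widehat\Gamma(0)$. The terms containing $\mathcal N$ cancel. By (B.2) and then (B.1),
$$
\sqrt T\,S_{ij}=\frac1{\sqrt T}\sum_{t=1}^T\langle\eta_{i,t},Y_{j,t-1}\rangle+\sum_lA_{il}\langle G_l-G_i,b_{lj}\rangle+o_P(1)=\frac1{\sqrt T}\sum_{t=1}^T\zeta_{ij,t}+o_P(1).
$$
The matrices $\zeta_t$ form a bounded, stationary, ergodic sequence of martingale differences. The central limit theorem for such sequences (Billingsley, 1961) and the Cramér–Wold device give $\sqrt T\,S\Rightarrow Z$.

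The last step is the usual argument for a parameter on a boundary (Geyer, 1994). Since $\widehat\Gamma(0)\to\Gamma(0)\succ0$ in probability, the function
$$
u\mapsto\tfrac12u\widehat\Gamma(0)u^\top-\sqrt T\,S_{i:}u^\top
$$
has a unique minimizer $\widehat u_i$ on $\mathcal K_i$ with probability tending to one. This minimizer is a continuous function of $(\widehat\Gamma(0),\sqrt T\,S_{i:})$ on the set where the matrix is positive definite. The vectors $\widehat u_i$ therefore converge jointly to the stated limits.

The polytope $B_+^1$ is contained in $A_{i:}+\mathcal K_i$ and coincides with it near $A_{i:}$. With probability tending to one, $A_{i:}+\widehat u_i/\sqrt T$ thus lies in $B_+^1$, and it then equals $\widehat A_{i:}$. ∎

## Appendix E. Proof of Theorem 4.5

Let $e_T=\max_{k\le2}\|\widehat\Gamma(k)-\Gamma(k)\|_{\max}$. We prove the deterministic inequality
$$
\|\check A-A\|_{\max}\le24\,e_T/\kappa. \tag{E.1}
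$$
If the rows of a matrix $B$ lie in $B_+^1$, then $\|BM\|_{\max}\le\|M\|_{\max}$ and $\|MB^\top\|_{\max}\le\|M\|_{\max}$ for every $M$. The definition of $\widehat B$ therefore gives
$$
\|\widehat\Gamma(1)-\widehat B\widehat\Gamma(0)\|_{\max}\le\|\widehat\Gamma(1)-A\widehat\Gamma(0)\|_{\max}\le2e_T .
$$
Consequently,
$$
\|(A-\widehat B)\Gamma(0)\|_{\max}=\|\Gamma(1)-\widehat B\Gamma(0)\|_{\max}\le4e_T .
$$
By (3.5) and (4.4), for $k=0,1$,
$$
\Gamma(k)-\Gamma(k+1)\widehat B^\top=A^kD+A^{k+1}\big[(A-\widehat B)\Gamma(0)\big]^\top .
$$
The last term has entries bounded by $4e_T$. Replacing $\Gamma$ by $\widehat\Gamma$ on the left adds at most $2e_T$. The numerator of $\check A_{ij}$ is thus within $6e_T$ of $A_{ij}D_j$, and its denominator is within $6e_T$ of $D_j$.

If $e_T\le\kappa/12$, the ratio is within $12e_T/(\kappa/2)$ of $A_{ij}$, and truncation can only reduce the error. If $e_T>\kappa/12$, then (E.1) holds because the error is at most $1$. This proves (E.1). Proposition 4.2 and a union bound over $3N^2$ entries now give the first assertion.

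On the resulting event, a retained entry satisfies $A_{ij}>\lambda$, and a discarded entry satisfies $A_{ij}\le3\lambda$. In both cases, $|A^\lambda_{ij}-A_{ij}|\le3\min(A_{ij},\lambda)$. Square, sum over $j$, and use $\sum_jA_{ij}\le1$. ∎

## Appendix F. Proof of Theorem 4.6

We take $Q_{i,\oplus}=id$ for all $i$. Only the first row of $A$ is nonzero, with $A_{11}=0$ and $\sum_jA_{1j}\le1/2$. Then $h\le3/2$, and $X_{j,t}=\epsilon_{j,t}$ for $j\ge2$.

*Step 1: two noise laws.* The *tent noise* is $id+\xi\chi$, where $\chi(x)=\min(x,1-x)$ and $\xi$ is a uniform random sign.

For the *ramp noise*, let $U,V$ be uniform on $[0,1]$ and let $W$ be exponential with rate $\omega=60(T+1)$, all independent. The noise map is the conditional cdf of $(U+WV)\bmod1$ given $(U,W)$.

Both laws satisfy Assumption 2, and both produce piecewise linear maps with at most two interior knots. The first series always has ramp noise. The other series all have tent noise in parts (a) and (b), and ramp noise in part (c).

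For the ramp noise, $\epsilon(x)\in\{0,1\}$ unless $[U,U+W]$ contains $x$ or $1$. This exception has probability at most $2/\omega$. Hence
$$
v(x)=x(1-x)-\mathbb E[\epsilon(x)(1-\epsilon(x))]\ge x(1-x)-\frac1{2\omega}.
$$
Every $[0,1]$-valued variable with mean $p$ has variance at most $p(1-p)$. Thus $\mathbb E\|Y_{j,t}\|^2\le1/6$ and $\mathbb E\|m_{1,t}-id\|^2\le1/24$. By (3.3),
$$
D_1\ge\frac16-\mathbb E\|m_{1,t}-id\|^2-\frac1{2\omega}\ge\frac1{12}.
$$
For $j\ge2$, we have $D_j=1/12$ with tent noise and $D_j\ge1/6-1/(2\omega)$ with ramp noise. All these models therefore belong to $\mathcal M_N$.

*Step 2: an auxiliary experiment.* In both constructions, $m_t:=m_{1,t}$ is piecewise linear, with slope at least $1/2$ and at most two interior knots. Let $(U_t,W_t)$ generate $\epsilon_{1,t}$, and set
$$
\tau_t=m_t^{-1}(U_t),\qquad w_t=W_t/m_t'(\tau_t).
$$
In the auxiliary experiment, one observes $\epsilon_{j,t}$ for $j\ge2$ and $-1\le t\le T$, together with $(\tau_t,w_t)$ for $0\le t\le T$.

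The function $X_{1,t}$ is the cdf of the uniform law on $[\tau_t,\tau_t+w_t]$, unless $[U_t,U_t+W_t]$ contains $1$ or the image of a knot under $m_t$. This exception has probability at most $3/\omega$. The actual data can therefore be reconstructed from the auxiliary data, by a rule that does not involve $A$, except with probability at most $3(T+1)/\omega=1/20$. A lower bound on an error probability in the auxiliary experiment thus transfers to the actual one, with a loss of $1/20$.

Given the other series, the pairs $(\tau_t,w_t)$ are independent, with densities
$$
\omega\,m_t'(\tau)^2\exp(-\omega\,m_t'(\tau)\,w).
$$
Let $m_t$ and $n_t$ be the maps associated with two coefficient matrices. A direct computation shows that the Kullback–Leibler divergence between the two auxiliary laws is
$$
2\sum_{t=0}^T\mathbb E\int_0^1m_t'\log(m_t'/n_t'). \tag{F.1}
$$

*Step 3: many hypotheses.* With tent noise, $m_t=id+\theta_t\chi$, where $\theta_t=\sum_jA_{1j}\xi_{j,t-1}$. Since $\int m_t'\log m_t'\le\int(m_t'-1)^2=\theta_t^2$, formula (F.1) bounds the divergence from the model $A=0$ by $4T|A_{1:}|_2^2$.

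Put $n=N-1$, fix an integer $1\le s\le n$, and set
$$
k=\lfloor n/s\rfloor,\qquad \beta_s=\min\Big\{\frac1{2s},\sqrt{\frac{\log(k+1)}{16T}}\Big\}.
$$
Choose $s$ disjoint blocks of $k$ coordinates in $\{2,\dots,N\}$. Independently in each block, choose uniformly among $k+1$ options: either all coordinates vanish, or exactly one equals $\beta_s$. All remaining coordinates are zero.

The mutual information between these choices and the auxiliary data is at most $4Ts\beta_s^2\le\frac s4\log(k+1)$. Because the choices are independent, the sum of their individual mutual informations with the data satisfies the same bound.

For any decoder, let $\bar p$ be its probability of error averaged over the blocks. Fano's inequality and the concavity of the binary entropy $H$ give
$$
\tfrac34\log(k+1)\le H(\bar p)+\bar p\log k .
$$
Since $H(1/10)<\frac12\log2$, this forces $\bar p>1/10$. In the actual experiment, the average error probability is therefore at least $1/20$.

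For part (b), take $s=1$, so that $k+1=N$ and $\beta_s=\beta$. Decode by the nearest option in the maximum norm, or by the estimated graph.

For part (a), decode each block by the nearest option in the Euclidean norm. An error contributes at least $\beta_s^2/4$ to the squared loss. The maximal risk is thus at least
$$
\frac{s\beta_s^2}{80}\ge c\min\Big\{\frac1s,\ \frac{s\log\max(2,n/s)}T\Big\}. \tag{F.2}
$$
If $N\le\sqrt T$, the choice $s=n$ gives $cN/T$.

If $N>\sqrt T$, put $\ell=\log(eN/\sqrt T)$ and $s=\min\{n,\lceil\sqrt{T/\ell}\,\rceil\}$. Since $\lceil\sqrt{T/\ell}\,\rceil\le N\le2n$, we have
$$
\tfrac12\sqrt{T/\ell}\le s\le2\max\{1,\sqrt{T/\ell}\}\le2\sqrt T .
$$
It follows that $1/s\ge\varphi(N,T)/2$ and $n/s\ge e^{\ell-1}/4$. The second inequality gives $\log\max(2,n/s)\ge c\ell$. Both terms in (F.2) are therefore at least $c\,\varphi(N,T)$.

*Step 4: a common noise law.* Let $A_{12}$ be the only nonzero entry, equal either to $1/2$ or to $a=1/2-1/(8\sqrt T)$. The derivative
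$$
m_t'=(1-A_{12})+A_{12}\,\epsilon_{2,t-1}'
$$
is a mixture of two densities that do not depend on $A_{12}$. By the data processing inequality, each integral in (F.1) is at most the divergence of $\mathrm{Bernoulli}(a)$ from $\mathrm{Bernoulli}(1/2)$. This divergence is at most $4(a-1/2)^2=1/(16T)$, so the total divergence is at most $1/4$.

By Pinsker's inequality, any test errs with probability at least $(1-\sqrt{1/8})/2>3/10$ under one of the two hypotheses. Apply this to the test that selects the value nearest to $A^*_{12}$. Subtracting $1/20$ proves part (c). ∎
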